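# A Direct Proof of the General Qualifying Condition for Fast-Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jakobsson, Fischione and Weeraddana gave a general condition under which a vector optimization problem with constraints $x\le f(x)$ is solved by the fixed point of $f$. Their proof uses the Karush–Kuhn–Tucker theorem, a constraint qualification and the contraction principle. We prove their theorem without any of these, by writing down a feasible ascent direction at every feasible point of the bounding box that is not a fixed point. The only analytic tools are the definition of the derivative and the mean value theorem. A short supplement proves a stronger statement, in which the bounding box may itself be a constraint.

## I. Introduction

In a Fast-Lipschitz problem each variable $x_i$ is bounded by a function $f_i(x)$, and the optimum is found by solving $x=f(x)$. This matters in networks, where the equation can be solved by local iterations. The theory consists of *qualifying conditions* on the gradients which certify that the fixed point is optimal.

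When $f$ is monotone, optimality follows from order alone. Examples are the power control framework of Yates [3] and the lattice argument of Consolini, Laurini and Locatelli [4, Prop. 2.3]. Fischione [2] introduced Fast-Lipschitz optimization and gave three qualifying conditions, two of which allow non-monotone $f$. Jakobsson, Fischione and Weeraddana [1, Theorem 7] subsumed all three in one General Qualifying Condition (GQC). Applications to power control appear in [5].

The only proof for the GQC known to us is that of [1]. It shows that the constraints are regular, invokes the Karush–Kuhn–Tucker (KKT) theorem, and solves for the multipliers. It then proves that they are positive by factoring a Neumann series. Complementary slackness makes all constraints active, and a separate contraction argument supplies the fixed point.

We instead improve a point directly. If $s=f(x)-x$ is the slack and $J$ is the Jacobian of $f$ at $x$, then $k$ steps of the linearized fixed point iteration move $x$ by
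$$s+Js+\dots+J^{k-1}s$$
and leave the slack $J^ks$. One clause of the GQC makes the new slack non-negative, and another makes the objective increase. So an optimal point has no slack.

The algebra behind this, namely (2) and (3) below, appears in transposed form in the proof of [1, Lemma 15], and we rederive it in a few lines. Our contribution is to apply it to the slack, which removes the need for multiplier theory. Improvement along feasible directions is classical [6], as is tilting a direction to make it strictly feasible [7].

Section II fixes the setting, and Section III states and proves the theorem. Section IV proves the stronger statement and is not used in Section III. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

Inequalities between vectors or matrices hold entry by entry, and $\mathbf 1$ is the all-ones vector. As in [1], $\nabla f$ is the transposed Jacobian, so $[\nabla f]_{ij}=\partial f_j/\partial x_i$. Matrix norms $|||\cdot|||$ are submultiplicative, and $|||\cdot|||_\infty$ is the largest absolute row sum.

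### B. Pareto optimality

Let $f_0$ be a vector objective. A feasible point $x$ is *Pareto optimal* if no other feasible $y$ has $f_0(y)\ge f_0(x)$. We say that $y$ *dominates* $x$ if $f_0(y)\ge f_0(x)$ and $f_0(y)\ne f_0(x)$. A feasible point that dominates all other feasible points is the unique Pareto optimal point.

### C. Fast-Lipschitz problems

Let $f_0:\mathbb R^n\to\mathbb R^m$ and $f:\mathbb R^n\to\mathbb R^n$ be differentiable, and let $\mathbb A,\mathbb B$ partition $\{1,\dots,n\}$. The problem is
$$
\begin{array}{ll}
\max & f_0(x)\\
\text{s.t.} & x_i\le f_i(x),\quad i\in\mathbb A,\\
& x_i=f_i(x),\quad i\in\mathbb B.
\end{array}\tag{1}
$$
Its feasible set lies in $\mathcal F=\{x: x\le f(x)\}$ and contains every fixed point of $f$.

Throughout, $\mathcal D=\{x:a\le x\le b\}$ is a non-empty box with $f(\mathcal D)\subseteq\mathcal D$. A standing assumption of [1, Definition 3] is that $\mathcal D$ contains all "candidates for optimality". The proof in [1] applies this to the scalarized problems with inequality constraints only, in the following form.

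**(A)** For every $\mu>0$ in $\mathbb R^m$, the function $\mu^Tf_0$ attains its maximum over $\mathcal F$, and does so only at points of $\mathcal D$.

Section III uses the assumption in this same form. Section IV dispenses with (A) and covers the other natural readings of the phrase.

## III. The general qualifying condition

### A. Statement

Fix a matrix norm $|||\cdot|||$ and put
$$q(x)=\min_j\frac{\min_i[\nabla f_0(x)]_{ij}}{\max_i[\nabla f_0(x)]_{ij}},$$
where zero columns are omitted from the minimum.

**Definition 1.** The GQC holds at $x$ if, for some $k\in\{1,2,\dots\}\cup\{\infty\}$,

- **(a)** $\nabla f_0(x)\ge0$, and none of its rows is zero;
- **(b)** $|||\nabla f(x)|||<1$;
- **(c)** if $k<\infty$, then $\nabla f(x)^k\ge0$;
- **(d)** if $k>1$, then $|||\sum_{l=1}^{k-1}\nabla f(x)^l|||_\infty<q(x)$.

**Theorem 2** ([1, Theorem 7]). *In the setting of Section II-C, let the GQC hold at every point of $\mathcal D$. Then $f$ has exactly one fixed point $x^\star$ in $\mathcal D$, and $x^\star$ is the unique Pareto optimal point of* (1).

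The value of $k$ may vary with $x$, and the gradients need not be continuous. The proof is given in Section III-C.

### B. Uniqueness of the fixed point

**Lemma 3.** *If* (b) *holds on $\mathcal D$, then $f$ has at most one fixed point in $\mathcal D$.*

*Proof.* Use the vector norm $\|w\|=|||\mathbf 1w^T|||$, a standard construction [8, Sec. 5.6]. For distinct $u,v\in\mathcal D$, the mean value inequality gives a point $z$ between them with
$$\|f(u)-f(v)\|\le\|\nabla f(z)^T(u-v)\|=|||\mathbf 1(u-v)^T\nabla f(z)|||<\|u-v\|.$$
So $u$ and $v$ are not both fixed. ∎

The mean value inequality used here is the scalar mean value theorem applied to $\ell\circ f$, where $\ell$ is a linear functional of norm one with $\ell(f(u)-f(v))=\|f(u)-f(v)\|$.

### C. Proof of Theorem 2

**Lemma 4.** *Let $\mu>0$, and let the GQC hold at a point $x\in\mathcal F$ with $x\neq f(x)$. Then $x$ does not maximize $\mu^Tf_0$ over $\mathcal F$.*

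*Proof.* Put
$$s=f(x)-x,\quad c=\nabla f_0(x)\mu,\quad J=\nabla f(x)^T,\quad B=\sum_{l=1}^{k-1}J^l,\quad P=J^k.$$
By (b), the powers of $J$ tend to zero geometrically. Hence $I-J$ is invertible, and the case $k=\infty$ is included with $P=0$. Telescoping and (c) give
$$(I-J)(I+B)=I-P,\qquad P\ge0.\tag{2}$$

By (a), $c>0$. Each entry of $\nabla f_0(x)$ is at least $q(x)$ times any entry of the same column, so $c_i\ge q(x)\|c\|_\infty$ for all $i$. If $k>1$, then (d) gives $\|B^Tc\|_\infty<q(x)\|c\|_\infty$. If $k=1$, then $B=0$. In both cases
$$c^T(I+B)>0.\tag{3}$$

Now take
$$d=(I+B)s-\varepsilon(I-J)^{-1}\mathbf 1.$$
Since $s\ge0$ and $s\ne0$, relations (3) and (2) give, for a small enough $\varepsilon>0$,
$$c^Td>0,\qquad s-(I-J)d=Ps+\varepsilon\mathbf 1>0.\tag{4}$$
For $y=x+td$ and $t\downarrow0$, differentiability gives
$$
\begin{aligned}
f(y)-y&=(1-t)s+t\,\big(s-(I-J)d\big)+o(t),\\
\mu^Tf_0(y)-\mu^Tf_0(x)&=t\,c^Td+o(t).
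\end{aligned}\tag{5}
$$
By (4), both are positive for small $t>0$. Thus $y$ lies in $\mathcal F$ and is better than $x$. ∎

*Proof of Theorem 2.* For each $\mu>0$, maximizers of $\mu^Tf_0$ over $\mathcal F$ exist and lie in $\mathcal D$, by (A). They are fixed points by Lemma 4. By Lemma 3 they all equal one point $x^\star$, independent of $\mu$. So every other $x\in\mathcal F$ satisfies
$$\mu^Tf_0(x)<\mu^Tf_0(x^\star)\qquad\text{for all }\mu>0.$$
In particular $f_0(x)\ne f_0(x^\star)$, and letting $\mu$ tend to each coordinate vector gives $f_0(x)\le f_0(x^\star)$. The fixed point $x^\star$ is therefore feasible for (1) and dominates every other feasible point. ∎

## IV. Relaxing the assumption on the box

The proof of Theorem 2 is complete. We now show that, even without (A), the fixed point is the best feasible point of $\mathcal D$. The multiplier argument of [1] does not address this, since it has no multipliers for the faces of the box.

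The only new task is to keep the ascent direction from pointing out of $\mathcal D$. For this we borrow the familiar device of solving a complementarity problem by a contraction, as in [9] and [10].

**Theorem 5.** *Let $f(\mathcal D)\subseteq\mathcal D$ and let the GQC hold on $\mathcal D$, but do not assume* (A). *Then $f$ has exactly one fixed point $x^\star$ in $\mathcal D$, and it dominates every other point of $\mathcal F\cap\mathcal D$.*

*Proof.* The set $\mathcal F\cap\mathcal D$ is compact and contains $a$. So for each $\mu>0$ it contains a maximizer $x$ of $\mu^Tf_0$. As in the proof of Theorem 2, it suffices to show that every such $x$ is a fixed point. Suppose that $x\ne f(x)$, and take $s,c,J,B,P,d$ from the proof of Lemma 4.

*Correcting the direction.* Define $h:\mathbb R^n\to\mathbb R^n$ by
$$h_i(v)=\begin{cases}-v_i&\text{if }x_i=a_i,\ v_i<0,\ \text{ or if }x_i=b_i,\ v_i>0,\\ 0&\text{otherwise.}\end{cases}$$
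Adding $h(v)$ to $v$ cancels the components of $v$ that point out of $\mathcal D$. Each $h_i$ is a 1-Lipschitz function of $v_i$. The $\ell_1$ operator norm of $B$ is $|||B^T|||_\infty<1$, by (d) and $q(x)\le1$, or because $B=0$. The contraction principle therefore gives $r\in\mathbb R^n$ with $r=h(d+Br)$.

Put $e=d+Br+r$. Then $x+te\in\mathcal D$ for small $t>0$, and
$$r_i>0\ \Rightarrow\ x_i=a_i,\ e_i=0;\qquad r_i<0\ \Rightarrow\ x_i=b_i,\ e_i=0.\tag{6}$$
Moreover, (2) and (4) give
$$s-(I-J)e>Pr-r.\tag{7}$$

*The correction is non-negative.* Let $u=\max(-r,0)$. If $r_i<0$, then $b_i=x_i\le f_i(x)\le b_i$. Hence $s_i=0$, and $x$ maximizes $f_i$ over $\mathcal D$, so $[Je]_i\le0$. Since $e_i=0$, row $i$ of (7) gives $u_i<-[Pr]_i\le[Pu]_i$. In the remaining rows, $u_i=0\le[Pu]_i$. Thus
$$0\le u\le Pu\le P^2u\le\cdots\to0,$$
and so $r\ge0$.

*The corrected direction improves $x$.* Let $y=x+te$ with $t>0$ small, and use (5) with $e$ in place of $d$. If $r_i=0$, the left side of (7) is positive in row $i$, so $y_i<f_i(y)$. If $r_i>0$, then $y_i=a_i\le f_i(y)$ by (6) and $f(y)\in\mathcal D$. Thus $y\in\mathcal F\cap\mathcal D$. Finally, (3) and (4) give
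$$c^Te=c^Td+c^T(I+B)r>0,$$
so $y$ is better than $x$, a contradiction. ∎

**Corollary 6.** *Theorem 2 remains true if* (A) *is replaced by any one of the following:*

1. *the constraint $x\in\mathcal D$ is added to* (1);
2. *every feasible point of* (1) *outside $\mathcal D$ is dominated by a feasible point in $\mathcal D$;*
3. *problem* (1) *has a Pareto optimal point, and all such points lie in $\mathcal D$.*

*Proof.* By Theorem 5, $x^\star$ is feasible and dominates every other feasible point of $\mathcal D$. This settles the first case, and the second follows by transitivity. In the third case, no point other than $x^\star$ can be Pareto optimal, and some point is. ∎

The third hypothesis follows from the conclusion of Theorem 2, so it cannot be weakened.

## V. Examples

### A. Existence is part of the standing assumption

Take $n=m=1$, $f_0(x)=x$, the constraint $x\le f(x)=x^2$, and $\mathcal D=[0,1/4]$. Then $f(\mathcal D)\subseteq\mathcal D$, and the GQC holds on $\mathcal D$ with $k=1$. The feasible set is $(-\infty,0]\cup[1,\infty)$. The only local maximizer is $0\in\mathcal D$, but there is no optimum. So the standing assumption of [1] has to mean more than that all local maximizers lie in $\mathcal D$.

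### B. A box that is a constraint

The example of [1, Sec. VI-A] imposes $x\in\mathcal D=[0,1]^2$ and has
$$f_0(x)=\begin{bmatrix}2x_1+x_2\\x_1+2x_2\end{bmatrix},\qquad f(x)=\begin{bmatrix}0.5-0.15x_2^2\\0.5+0.15x_1^2\end{bmatrix}.$$
Here $f(\mathcal D)\subseteq\mathcal D$, $q=1/2$, and $|||\nabla f|||_\infty\le0.3$ on $\mathcal D$. Since $\sum_{l\ge1}0.3^l=3/7<1/2$, the GQC holds with $k=\infty$.

The box constraint cannot be dropped. The point $(-7,7)$ lies in $\mathcal F$ and has second objective $7$, whereas that objective is at most $3$ on $\mathcal D$. So (A) fails. Theorem 5 still applies, and confirms the conclusion of [1] that the fixed point solves the problem on $\mathcal D$.

## VI. Conclusions

The theorem of [1] follows from one explicit ascent direction, which treats all $k\in\{1,2,\dots\}\cup\{\infty\}$ at once. Clause (c) keeps the direction feasible, and clause (d) makes it increase the objective. A correction of the same direction shows that the fixed point is optimal within any invariant box on which the GQC holds.
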